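# Prediction errors caused by accidental formal concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinogradov proved that an accidental formal concept can survive random counterexamples. We ask when a surviving concept misclassifies a new object, and we find the thresholds. Let there be $n$ random attributes of constant density $p$. With $n$ training objects the critical number of counterexamples is $n^{(\gamma_n+o(1))\log_{1/p}n}$, where $\gamma_n$ is explicit and has no limit. With equally many examples and counterexamples, the classifier rejects almost nothing except the objects contained in a counterexample, so it needs about $p^{-pn}$ examples. We determine the lower bound on the extent that repairs this failure. For sparse attributes the error can move between 0 and 1 many times as the sample grows.

**Keywords:** formal concept, counterexample, JSM method, overfitting, threshold, second moment method

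## 1 Introduction

Learning by Formal Concept Analysis (FCA) treats the common attributes of several training objects as a possible cause of a target property. Some of these coincidences are accidental. Vinogradov [12] examined two remedies, counterexamples and a lower bound on the size of the extent, and showed that neither removes all accidental concepts.

However, an accidental concept does harm only when it applies to a new object. Consider four failed servers $o_1,\dots,o_4$ and two working servers $o_5,o_6$.

| | disk fault | overheating | red label | top shelf |
|---|---|---|---|---|
| $o_1$ | 1 | 0 | 1 | 0 |
| $o_2$ | 1 | 0 | 0 | 1 |
| $o_3$ | 0 | 1 | 1 | 0 |
| $o_4$ | 0 | 1 | 0 | 1 |
| $o_5$ (counterexample) | 0 | 0 | 1 | 0 |
| $o_6$ (test object) | 0 | 0 | 0 | 1 |

The counterexample deletes the accidental cause "red label". The accidental cause "top shelf" survives and wrongly predicts the failure of $o_6$. In a large context two effects compete: a long intent survives easily, but a new object seldom contains it. This leads to our question.

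*How many counterexamples, or how large a bound on the extent, make accidental concepts harmless?*

For $n$ random attributes, $k$ training objects and $m$ counterexamples, some special cases of the answer are as follows.

- If $p=1/2$ and $k=n$, the critical value of $m$ is $n^{(\gamma_n+o(1))\log_2 n}$. The limit points of $\gamma_n$ fill the interval $[0.9207\ldots,1]$ (Theorem 1). Theorem 2 treats exponentially large $k$.
- If $p=1/2$ and $k=m\ge n$, the error probability tends to 1 until the sample size reaches $2^{n/2-O(\sqrt n)}$ (Theorem 3).
- If $p=1/2$ and $k=m=n$, the two remedies succeed together. The critical bound on the extent lies asymptotically between $0.92(\log_2n)^2$ and $(\log_2n)^2$ (Theorem 4).
- In the regime of [12], where $p=\sqrt{a/n}$ and $m=b\sqrt n$, accidental concepts become harmful at $k=n^{1/4+o(1)}$ (Theorem 5).

All five theorems rest on one non-asymptotic estimate, Proposition 1.

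## 2 Basic definitions and facts

A **context** is a triple $(G,M,I)$ of finite sets with $I\subseteq G\times M$, see [8]. For a set of objects $A\subseteq G$, let $A'$ be the set of their common attributes. For $B\subseteq M$, let $B'$ be the set of objects having every attribute of $B$. A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its **extent** is $A$ and its **intent** is $B$. Every $A\subseteq G$ generates the concept $(A'',A')$, whose extent contains $A$.

Fix an **extent bound** $\sigma\ge2$. A **hypothesis** is an intent of the training context that has an extent of size at least $\sigma$ and is contained in no counterexample. A new object is predicted to have the target property if it contains a hypothesis. This is the positive half of the JSM rule [9].

We write $h$ for the binary entropy in nats and put
$$\mathrm{kl}(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.$$
We use three standard inequalities [3, 4].

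- **Chernoff.** If $U\sim\mathrm{Bin}(w,y)$, then $\mathbf P(U=l)\le e^{-w\,\mathrm{kl}(l/w\|y)}$. For $l\ge wy$ the same bound holds for $\mathbf P(U\ge l)$.
- **Bernstein.** If $U$ is binomial with variance $V$, then $\mathbf P(U>\mathbf EU+\sqrt{2Vt}+t)\le e^{-t}$ for $t>0$.
- **Han.** If $Y_1,\dots,Y_s$ are exchangeable bits, then the entropy of $(Y_1,\dots,Y_j)$ divided by $j$ is non-increasing in $j$.

The abbreviation **whp** means "with probability tending to 1 as $n\to\infty$". Throughout, $\beta=\ln(1/p)$.

## 3 Probabilistic model for prediction errors

We add a test object to the model of [12]. There are two real causes, which are disjoint non-empty sets of **essential** attributes. Each of the $k$ training objects carries exactly one cause. Each cause is carried by at least $ck$ of them, where $c>0$ is fixed. The $m\ge1$ counterexamples and the test object have no essential attributes. Every object has each of the $n$ **accompanying** attributes independently with probability $p$.

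**Definition 1.** Let $X$ be the set of attributes of the test object, and let $w=|X|$. An *error* occurs if $X$ contains a hypothesis. We denote the probability of an error by $R$.

From now on $A'$ denotes the set of common *accompanying* attributes of $A$. Call $A$ **mixed** if both causes occur in it. For a mixed $A$, the set $A'$ is the whole intent generated by $A$, and this concept is **accidental**. Every hypothesis contained in $X$ is accidental.

In the rest of this section $X$ is a fixed set.

**Lemma 1.** *Condition on the training context, and let $l\ge1$.*

*(a) If some mixed $A$ with $|A|\ge\sigma$ has $A'\subseteq X$ and $|A'|\ge l$, then the probability of an error is at least $1-mp^l$.*

*(b) If $|A'|\le l$ for all $A$ with $|A|\ge\sigma$ and $A'\subseteq X$, then it is at most $(n+1)^l\exp(-mp^l)$.*

*Proof.* A set of $j$ accompanying attributes lies in no counterexample with probability $(1-p^j)^m$. There are at most $(n+1)^l$ such sets with $j\le l$. □

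So we need the length of the longest intent inside $X$. For $wp^s\le l<w$ define
$$\begin{aligned}D(s,l)&=w\,\mathrm{kl}(l/w\|p^s)-(n-w)\ln(1-p^s)\\
&=l\ln\frac l{wp^s}+(w-l)\ln\Big(1-\frac lw\Big)-(n-l)\ln(1-p^s)\\
&=s\beta l-w\,h(l/w)-(n-l)\ln(1-p^s).\end{aligned}\tag{1}$$
For $l<wp^s$ put $D(s,l)=D(s,wp^s)$. By the Chernoff inequality, a fixed set $A$ of $s$ objects satisfies
$$\mathbf P(A'\subseteq X,\ |A'|\ge l)\le e^{-D(s,l)}.\tag{2}$$
Thus such a set is unlikely to exist while $\ln k$ is well below $D(s,l)/s$. We prove a converse. The difficulty is the dependence between overlapping sets $A$, and the next lemma controls it.

**Lemma 2.** *Let $p^s\le\pi<1$. Put*
$$\rho=\frac{\pi-p^s}{1-p^s},\qquad \pi_j=\rho+(1-\rho)p^j,\qquad d_j=\mathrm{kl}(\pi_j\|p^j),$$
*so that $\pi_s=\pi$. For $1\le j<s$ let $z=\pi/\pi_j$ and $\gamma=\ln\frac{1-p^{s-j}}{1-z}$. Then $\gamma\ge0$ and*
$$d_j\le\frac js\,d_s,\qquad d_s-d_j=\pi_j\,\mathrm{kl}(z\|p^{s-j}),\qquad \gamma^2p^j(1-\pi_j)\le2d_j.$$

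*Proof.* Take $s$ bits that are all 1 with probability $\rho$ and otherwise form a Bernoulli series with parameter $p$. On the first $j$ bits, the likelihood ratio to the Bernoulli series equals $1-\rho$ everywhere except at the all-ones string. Hence their relative entropy is $d_j$. It is the cross-entropy, which is proportional to $j$, minus the entropy. Han's inequality gives the first claim.

The relative entropy of $(1-\pi_j,\ \pi_j-\pi,\ \pi)$ with respect to $(1-p^j,\ p^j-p^s,\ p^s)$ is $d_s$, because the first two ratios both equal $1-\rho$. The chain rule gives the second claim.

We have $1-z=(1-\rho)p^j(1-p^{s-j})/\pi_j$ and $1-\pi_j=(1-\rho)(1-p^j)$. Therefore
$$\gamma=\ln\frac{\pi_j}{1-\pi_j}-\ln\frac{p^j}{1-p^j}\ge0.$$
Define $x(t)$ by $\frac{x(t)}{1-x(t)}=e^t\frac{p^j}{1-p^j}$. Differentiating $\mathrm{kl}(x(t)\|p^j)$ gives
$$d_j=\int_0^\gamma t\,x(t)(1-x(t))\,dt\ \ge\ \frac{\gamma^2}2\,p^j(1-\pi_j),$$
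since $p^j\le x(t)\le\pi_j$ on $[0,\gamma]$. □

**Proposition 1.** *Let $s\ge2$, $p^s\le1/2$, and let $l$ be an integer with $wp^s\le l<w$. Put*
$$\Delta=D(s,l)/s,\qquad \tau=\ln(4s),\qquad \Lambda=\ln(l+1),\qquad \eta=\min\{\Delta,(w-l)\Lambda^2\}.$$
*Take $s$ disjoint groups of $K$ objects each. A transversal is a set with one object from each group. The probability that no transversal $A$ has $A'\subseteq X$ and $|A'|=l$ is at most*
$$\frac{16sl}K\exp\big(\Delta+2\sqrt{\eta\tau}+2\tau\Lambda\big).\tag{3}$$

*Proof.* Use the notation of Lemma 2 with $\pi=l/w$, and put $\Gamma=2\sqrt{\eta\tau}+2\tau\Lambda$. Note that $wd_s\le s\Delta$.

*Step 1: truncation inside $X$.* Let $E_A$ be the event $|A'\cap X|=l$. Then
$$\mathbf P(E_A)=e^{-wd_s}\,\mathbf P(\mathrm{Bin}(w,\pi)=l)\ge e^{-wd_s}/(4l).$$
Indeed, $l$ is the mode of this binomial law, and by Markov's inequality the $2l$ values below $2l$ carry at least half of its mass.

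Let $J\subset A$ have size $j$, where $1\le j<s$. Given $E_A$, the variable $u_J=|J'\cap X|-l$ has law $\mathrm{Bin}(w-l,r)$, where $r=(p^j-p^s)/(1-p^s)\le p^j$. Its mean and variance are
$$\bar u=w(\pi_j-\pi),\qquad V=w(1-\pi_j)r\le wp^j(1-\pi_j).$$
Put $\delta_j=\sqrt{2Vj\tau}+j\tau$. Let $T_A$ be the event that $E_A$ holds and $u_J\le\bar u+\delta_j$ for all these $J$. Since $\sum_{j\ge1}\binom sj(4s)^{-j}\le e^{1/4}-1<1/2$, Bernstein's inequality gives
$$q:=\mathbf P(T_A)\ge e^{-wd_s}/(8l).\tag{4}$$

*Step 2: overlaps inside $X$.* Let $\tilde A$ be a transversal with $A\cap\tilde A=J$. Given the rows of $A$, with $u_J=u\ge0$, the event $E_{\tilde A}$ has probability
$$f(u)=\binom{l+u}l\,p^{(s-j)l}(1-p^{s-j})^u.$$
We have $z=l/(l+\bar u)$, $l+\bar u=w\pi_j$ and $\binom{l+u}lz^l(1-z)^u\le1$. By Lemma 2,
$$\ln f(u)\le-w(d_s-d_j)+\gamma(u-\bar u).$$
Also $f(u+1)/f(u)\le l+1$. For $u>\bar u$ we may apply the last display either at $u$, or at $\lfloor\bar u\rfloor$ followed by this ratio bound. Hence, for all $0\le u\le\bar u+\delta_j$,
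$$\ln f(u)\le-w(d_s-d_j)+\min\{\gamma,\Lambda\}(\delta_j+1).$$

Lemma 2 gives $\gamma^2V\le2wd_j\le2j\Delta$, and clearly $V\le w-l$. So $\min\{\gamma,\Lambda\}^2V\le2j\eta$, and
$$\min\{\gamma,\Lambda\}(\delta_j+1)\le2j\sqrt{\eta\tau}+\Lambda(j\tau+1)\le j\Gamma.$$
Together with $d_j\le jd_s/s$ and (4), this yields
$$\mathbf P(T_A\cap T_{\tilde A})\le8l\,q^2\exp\big(j(wd_s/s+\Gamma)\big).\tag{5}$$
By (4), the bound (5) also holds for $j=s$.

*Step 3: overlaps outside $X$.* Let $O_A$ be the event $A'\subseteq X$. It has probability $q_0=(1-p^s)^{n-w}$. The function $j\mapsto1-2p^s+p^{2s-j}$ is log-convex because $1-2p^s\ge0$. Its values at $0$ and $s$ are $(1-p^s)^2$ and $1-p^s$. Therefore
$$\mathbf P(O_A\cap O_{\tilde A})=(1-2p^s+p^{2s-j})^{n-w}\le q_0^{2-j/s}.\tag{6}$$

*Step 4: the second moment.* Let $Z$ count the transversals satisfying $T_A\cap O_A$. The columns inside and outside $X$ are independent. By (5) and (6), two transversals sharing $j\ge1$ objects are both counted with probability at most $8l(qq_0)^2e^{j(\Delta+\Gamma)}$.

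Disjoint transversals are independent, and at most a fraction $\binom sjK^{-j}$ of all transversals share $j$ objects with a given one. With $x=e^{\Delta+\Gamma}/K$, Chebyshev's inequality gives
$$\mathbf P(Z=0)\le8l\big((1+x)^s-1\big).$$
If $sx\le1$, this is at most $16slx$. Otherwise (3) exceeds 1. □

In the training context we always take $K=\lfloor ck/s\rfloor$. We fill the first group with carriers of one cause and the remaining groups with carriers of the other. Then every transversal is mixed.

## 4 Main results

Until Theorem 5 the density $p\in(0,1)$ is fixed, so $w\sim pn$ whp. For fixed $\theta\in(0,1)$ define
$$\varphi(u)=u-1-\ln u,\qquad \psi(u)=\min_{s\in\mathbb Z}\varphi(p^su),\qquad u_0=\frac\beta{1-p},$$
$$F_n(y)=y\big(\ln(1/\theta)+\psi(n/y)\big),\qquad \lambda_{\theta,n}(t)=\max\{y>0:F_n(y)\le t\}.$$

**Lemma 3.** *The minimum defining $\psi(u)$ is attained when $p^su\in[pu_0,u_0]$. The function $\psi$ is continuous with range $[0,\varphi(u_0)]$. Uniformly in $n$ we have $\lambda_{\theta,n}(t)=\Theta(t)$, and $F_n(\lambda_{\theta,n}(t))=t$.*

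*If $\theta u_0<1$, which holds for $\theta=p$, then the slopes of $F_n$ lie between two positive constants. In this case $\lambda_{\theta,n}((1\pm\delta)t)=(1+O(\delta))\lambda_{\theta,n}(t)$.*

*Proof.* The function $\varphi$ is convex with minimum $\varphi(1)=0$. Moreover $pu_0<1<u_0$ and $\varphi(pu_0)=\varphi(u_0)$. This gives the claims about $\psi$, and the claims about $\lambda_{\theta,n}(t)$ in the first paragraph follow.

The function $F_n$ is the minimum, over $\mu\in\{np^s:s\in\mathbb Z\}$, of
$$y\ln\frac y{\theta\mu}-y+\mu.\tag{7}$$
The derivative of (7) is $\ln\frac y{\theta\mu}$, and the minimising $\mu$ satisfies $pu_0\le\mu/y\le u_0$. This proves the second paragraph. □

Consider the range
$$(\ln\ln n)^2=o(\ln k),\qquad \ln k=o(n),\tag{8}$$
and put
$$H=H(k,n)=\frac1\beta\,\ln k\cdot\ln\frac n{\ln k}.$$
In this range $H=o(n)$, and $H\ge(\ln n)/\beta$ for large $n$.

**Proposition 2.** *Assume (8). In a $k\times n$ Bernoulli context fix a set $X$ of $w\sim\theta n$ attributes. For fixed $\varepsilon\in(0,1)$ the following hold whp.*

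*(a) Every non-empty $A$ with $A'\subseteq X$ has $|A'|\le\lambda_{\theta,n}((1+\varepsilon)H)$.*

*(b) Some $A$ with $A'\subseteq X$ has $|A'|\ge\lambda_{\theta,n}((1-\varepsilon)H)$. Its size tends to infinity, and in the training context it can be chosen mixed.*

*Proof.* Let $s_0=H/\ln k$. Then $s_0\to\infty$ and $np^{s_0}=\ln k=o(H)$.

(a) Put $s_1=\lceil s_0\rceil$ and $l_0=\lfloor\lambda_{\theta,n}((1+\varepsilon)H)\rfloor+1=\Theta(H)$. Note that $k^{s_1}=e^{(1+o(1))H}$. The probability that some $s_1$ objects share $l_0$ attributes is at most
$$k^{s_1}\big(e\,np^{s_1}/l_0\big)^{l_0}\to0.$$
This covers all $A$ with $|A|\ge s_1$.

Let $|A|=s<s_1$. The Chernoff inequality and the bound $n\,\mathrm{kl}(l/n\|p^s)\ge l\varphi(np^s/l)$ give
$$\mathbf P(A'\subseteq X,\ |A'|=l)\le(w/n)^le^{-l\varphi(np^s/l)}\le e^{-(1-o(1))F_n(l)}.$$
For $l\ge l_0$ we have $F_n(l)\ge\max\{(1+\varepsilon)H,\ l\ln(1/\theta)\}$. So the sum over $l\ge l_0$ is at most $e^{-(1+\varepsilon-o(1))H}$. There are at most $k^{s_1}$ such sets $A$, which proves (a).

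(b) Let $y=\lambda_{\theta,n}((1-\varepsilon)H)$, and let $\mu=np^s$ minimise (7) at $y$. Then $\mu=\Theta(H)$, so $s=s_0-O(\ln s_0)\sim s_0$. Also $y\ge\theta\mu$. Otherwise (7) would be strictly decreasing at $y$, contradicting the maximality of $y$.

Hence $l=\lceil\max\{y,wp^s\}\rceil$ satisfies $l\sim y=o(n)$. The second line of (1) gives
$$D(s,l)=y\ln\frac y{\theta\mu}-y+\mu+o(H)=(1-\varepsilon+o(1))H.$$
Thus $\Delta=(1-\varepsilon+o(1))\ln k$. By (8), both $\tau$ and $\Lambda$ are $o(\sqrt{\ln k})$. With $K=\lfloor ck/s\rfloor$, the bound (3) is $k^{-\varepsilon+o(1)}$. □

**Theorem 1.** *Fix $p$, $\sigma$ and $\varepsilon\in(0,1)$, and assume (8). Let $\lambda$ be the unique solution of $\lambda\,(\beta+\psi(n/\lambda))=H$. Then*
$$R\to1\ \text{ if }\ \ln m\le(1-\varepsilon)\beta\lambda,\qquad R\to0\ \text{ if }\ \ln m\ge(1+\varepsilon)\beta\lambda.$$
*For $k=n$ the limit points of $\beta\lambda/H$ fill the interval $\big[\frac\beta{\beta+\varphi(u_0)},\,1\big]$.*

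*Proof.* Condition on $X$. Apply Proposition 2 with $\theta=p$ and with a sufficiently small constant in place of $\varepsilon$. By Lemma 3, whp the assumption of Lemma 1(a) holds with $l=(1-\varepsilon/2)\lambda$, and that of Lemma 1(b) holds with $l=(1+\varepsilon/2)\lambda$.

In the first case $mp^l\le e^{-\varepsilon\beta\lambda/2}\to0$. In the second case $mp^l\ge e^{\varepsilon\beta\lambda/2}$, which dominates $l\ln(n+1)=O(\lambda^2)$. This proves both limits.

Next, $\beta\lambda/H=\beta/(\beta+\psi(n/\lambda))$ and $\lambda/n=F_1^{-1}(H/n)$. For $k=n$ the sequence $H/n$ tends to 0 and the ratios of its consecutive terms tend to 1. By the slope bounds of Lemma 3, the same holds for $\lambda/n$. So $\ln(n/\lambda)$ tends to infinity with increments tending to 0. Since $t\mapsto\psi(e^t)$ is continuous and periodic, every value of $\psi$ is a limit point of $\psi(n/\lambda)$. □

For $p=1/2$ we have $\varphi(u_0)=0.0596\ldots$, which gives the interval stated in the Introduction. Deleting *all* accidental concepts would require $e^{\Omega(n)}$ counterexamples, since a mixed pair shares about $p^2n$ attributes.

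The next theorem continues the threshold to exponentially large samples. Put $\mathrm{kl}^+(x\|y)=\mathrm{kl}(\max\{x,y\}\|y)$.

**Theorem 2.** *Fix $p$ and $\sigma$ with $p^\sigma\le1/2$. Let $\ln k\sim\kappa n$ and $\ln m\sim\beta\xi n$, where $\kappa>0$ and $0<\xi<p$. Put*
$$\kappa_c=\inf_{s\ge\sigma}\frac{p\,\mathrm{kl}^+(\xi/p\,\|\,p^s)-(1-p)\ln(1-p^s)}s.$$
*Then $R\to1$ if $\kappa>\kappa_c$, and $R\to0$ if $\kappa<\kappa_c$.*

*Proof.* The expression under the infimum is the value of $D(s,l)/(sn)$ at $(l/n,w/n)=(\xi,p)$. By the third line of (1), with $l$ replaced by $\max\{l,wp^s\}$, this function is continuous at that point uniformly in $s$.

If $\kappa>\kappa_c$, choose a fixed $s\ge\sigma$ and a small $\delta>0$ such that $l=\lceil\max\{(\xi+\delta)n,wp^s\}\rceil$ satisfies $l<w$ and $\Delta\le(\kappa-\delta)n$. The bound (3) is at most $e^{-\delta n+o(n)}$, and Lemma 1(a) applies.

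If $\kappa<\kappa_c$, take $l=(\xi-\delta)n$ with small $\delta>0$. Then $\sum_{s\ge\sigma}k^se^{-D(s,l)}\le\sum_{s\ge\sigma}e^{-s\delta n}\to0$. Now apply (2) and Lemma 1(b). □

In practice the numbers of examples and counterexamples are often comparable. Then the classifier does no better on negative objects than a stored list of the counterexamples. The following theorem places no upper bound on $k$.

**Theorem 3.** *Fix $p$ and $\sigma$. Let $(\ln\ln n)^2=o(\ln k)$ and $m=O(k)$. Then whp an error occurs if and only if $X$ is contained in no counterexample. Moreover,*
$$R=\Phi\Big(\frac{pn-\log_{1/p}m}{\sqrt{np(1-p)}}\Big)+o(1),$$
*where $\Phi$ is the standard normal distribution function.*

*Proof.* Put $\ell=\log_{1/p}m$. By the central limit theorem, whp $|w-\ell|>n^{1/3}$ and $w\ge pn/2$.

If $w<\ell-n^{1/3}$, then $X$ lies in a counterexample with probability $1-(1-p^w)^m\to1$. In that event $X$ contains no hypothesis.

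It remains to show that an error occurs whp when $w>\ell+n^{1/3}$. Both claims then follow, the second by the central limit theorem. Take
$$s=\lceil\log_{1/p}n\rceil,\qquad l=\min\big\{\lceil\log_{1/p}k+\ln\ln n\rceil,\ w-\lceil n^{1/4}\rceil\big\}.$$
Then $mp^l\to0$ and $wp^s\le1\le l<w$. By Lemma 1(a), it suffices to show that (3) tends to 0.

Put $v=\min\{l,w-l\}$ and $g=(v/s)\ln(w/v)$. We have $w\,h(l/w)\ge v\ln(w/v)$ and $-n\ln(1-p^s)\le2$. So (1) gives
$$\Delta\le\beta l+1-g\le\ln k-g+O(\ln\ln n).$$
Since $\tau=\Theta(\ln\ln n)$, the logarithm of (3) is at most
$$-g+O(\sqrt{\eta\tau}+\tau\Lambda).\tag{9}$$

If $l\le n^{1/4}$, then $v=l\ge\log_{1/p}k$, so $\tau^2=o(l)$. Here $g=\Omega(l)$ and $\eta=O(l)$, so the remainder in (9) is $o(l)$.

If $l>n^{1/4}$, then $v\ge n^{1/4}$ and $g=\Omega(v/\ln n)$. Here $\eta\le\min\{\beta l+1,(w-l)\Lambda^2\}=O(v\ln^2n)$. So the remainder is $O(\sqrt v\ln^2n)=o(g)$.

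In both cases (9) tends to $-\infty$. □

Thus no fixed extent bound helps. Transposing the context shows how fast the bound must grow.

**Theorem 4.** *Fix $p$ and $\varepsilon\in(0,1)$. Let $N=k+m$ and $k/N\to\theta\in(0,1)$. Assume $(\ln\ln N)^2=o(\ln n)$ and $\ln n=o(N)$, and put*
$$H^*=H(n,N)=\frac1\beta\,\ln n\cdot\ln\frac N{\ln n}.$$

*(a) If $\sigma\le\lambda_{\theta,N}((1-\varepsilon)H^*)$, then $R\to1$.*

*(b) If $\sigma>\lambda_{\theta,N}((1+\varepsilon)H^*)$, then whp there is no accidental hypothesis, so $R\to0$. If also $\sigma\le ck$, then whp both real causes are hypotheses.*

*Proof.* Regard the accompanying attributes as objects, and the $N$ training objects and counterexamples as attributes. Let $G$ be the set of training objects. For a set $B$ of accompanying attributes, let $B^*$ be the set of those among the $N$ objects that contain $B$. Then $B$ lies in no counterexample exactly when $B^*\subseteq G$. Proposition 2 applies to this transposed context, with $G$ in the role of $X$.

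(b) By Proposition 2(a), whp every non-empty $B$ with $B^*\subseteq G$ has $|B^*|<\sigma$. This excludes all accidental hypotheses. The carriers of a given real cause share an accompanying attribute with probability at most $np^{ck}\to0$. So whp they generate exactly this cause.

(a) Condition on $X$, and use only its $w\sim pn$ attributes as objects of the transposed context. We have $H(w,N)\sim H^*$. By Proposition 2(b) with $\varepsilon/2$, whp some $B\subseteq X$ has $B^*\subseteq G$ and $|B^*|\ge\lambda_{\theta,N}((1-\varepsilon)H^*)$. Choose the first such $B$ in a fixed order, and put $A=B^*$. Then $|A|\ge\sigma$ and $|A|/\ln n\to\infty$.

By symmetry, $A$ is a uniform subset of $G$ given its size. So it fails to be mixed with probability at most $2(1-c)^{|A|}$. The choice of $A$ does not involve the columns outside $X$, so $A'\not\subseteq X$ has probability at most $np^{|A|}$. Both bounds tend to 0. Finally, $A'\supseteq B$ lies in no counterexample. Hence whp $A'$ is a hypothesis contained in $X$. □

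When $\theta u_0<1$, for example when $\theta=p=1/2$, Lemma 3 shows that the two bounds on $\sigma$ differ by a factor $1+O(\varepsilon)$.

We finish with sparse contexts, which include the regime of [12].

**Theorem 5.** *Fix $\sigma$, $0<\alpha<1$ and $\kappa,\nu>0$. Let $p=\Theta(n^{-\alpha})$, $k=\Theta(n^\kappa)$ and $m=\Theta(n^\nu)$. Put*
$$s=\max\{\sigma,\lceil1/\alpha\rceil\},\qquad l=\lceil\nu/\alpha\rceil,\qquad \kappa_c=l\Big(\alpha-\frac{1-\alpha}s\Big).$$
*Then $R\to1$ if $\kappa>\kappa_c$, and $R\to0$ if $\kappa<\kappa_c$.*

*Proof.* Condition on $X$. Whp $w\sim pn$.

Let $\kappa<\kappa_c$. A hypothesis inside $X$ falls into one of three cases.

- Its extent has size $j$ with $\sigma\le j<s$. Then $j\alpha<1$, and the probability is at most $k^j\exp(-(n-w)p^j)\to0$.
- It has $j<l$ attributes. Then $j\alpha<\nu$, and the probability is at most $n^j\exp(-mp^j)\to0$.
- Some $s$ training objects share $l$ attributes of $X$. The probability is at most $k^sw^lp^{sl}=O(n^{s(\kappa-\kappa_c)})\to0$.

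Let $\kappa>\kappa_c$. Fix an integer $r$ and split $X$ into $r$ nearly equal parts. Apply Proposition 1 to each part. Since $np^s=O(1)$, formula (1) gives $\Delta=\kappa_c\ln n+O(1)$, so (3) equals $n^{\kappa_c-\kappa+o(1)}$. Hence whp every part contains an accidental intent of size $l$ whose extent has at least $s$ objects.

These $r$ intents are disjoint, so they survive the counterexamples independently. Since $mp^l=O(1)$, each survives with probability at least some $c'>0$ that does not depend on $r$. Thus $\liminf R\ge1-(1-c')^r$ for every $r$. □

For $\alpha=\nu=1/2$ and $\sigma=2$ we get $\kappa_c=1/4$. By [12], two training objects already produce a surviving accidental concept with positive probability. Errors begin only at about $n^{1/4}$ training objects.

The error need not be monotone in the sample size. Take $k=m=\Theta(n^\kappa)$, $\alpha=0.8$ and $\sigma=2$, so that $\kappa_c=0.7\lceil\kappa/0.8\rceil$. For $j=1,\dots,7$ we have $R\to0$ when $0.8(j-1)<\kappa<0.7j$, and $R\to1$ when $0.7j<\kappa\le0.8j$. For every $\kappa>4.9$ we have $R\to1$.

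## Conclusions

We have located the boundary between harmless and harmful accidental concepts in dense and sparse Bernoulli contexts. For dense noise and polynomially many training objects, counterexamples alone are needed in quasi-polynomial number. On a balanced sample of that size, an extent bound of order $\ln n\ln k$ is necessary and sufficient. Only Theorem 3 describes the transition window. The other theorems locate the threshold to first order, on the scales stated.

The model is due to Vinogradov [12], who later studied the rate of convergence in his limit theorem [13]. Those results concern the survival of the concept generated by a fixed set of parents. His paper [14] bounds the probability of overfitting for randomly sampled concepts of a Boolean algebra without counterexamples.

The number of concepts of a random context was studied by Lhote, Rioult and Soulet [10], Emilion and Lévy [6], and Sakurai [11]. The sharpest results we know are those of Bodini [1]. For polynomially related $k$ and $n$ they imply that the expected number of concepts is $e^{(1+o(1))H}$. An intent of size $l$ causes an error with probability at most $p^l(1-p^l)^m\le1/m$, so counting gives $R\to0$ for $\ln m\ge(1+\varepsilon)H$ in that range. Theorem 1 supplies a lower bound and covers the wider range (8). It also shows that the counting bound has the right exponent only when $\psi(n/\lambda)\to0$.

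The periodic function $\psi$ appears in Bodini's enumerations of concepts and maximal cliques [1, 2], where it contributes terms of order $\ln\ln n$. Here it changes the leading term. The reason is that the threshold is set by rare intents of length $\Theta(\ln n\ln k)$, whereas a typical intent has length $\Theta(\ln k)$.

Restricting a second moment to tuples whose subtuples are all typical is the idea of the multivariate covering lemma in information theory [5]. Proposition 1 adapts it to tuples of growing size and to vanishing densities. The exponent in Theorem 5 is the threshold for a fixed complete bipartite subgraph, of the kind found by Erdős and Rényi [7], once closure and the counterexamples have determined its two sides.

## References

1. Bodini, O. Formal concepts in random binary contexts: asymptotic enumeration, concentration, and higher-dimensional extensions. arXiv:2612.13217. – 2026
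2. Bodini, O. Maximal cliques in random graphs and hypergraphs: asymptotic enumeration, oscillations, localisation, and concentration. arXiv:2612.12778. – 2026
3. Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*, Oxford University Press, 2013
4. Cover, T.M. and Thomas, J.A. *Elements of Information Theory*, 2nd ed., Wiley, 2006
5. El Gamal, A. and Kim, Y.-H. *Network Information Theory*, Cambridge University Press, 2011
6. Emilion, R. and Lévy, G. Size of random Galois lattices and number of closed frequent itemsets. *Discrete Applied Mathematics*, Vol. 157. – 2009
7. Erdős, P. and Rényi, A. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, Vol. 5. – 1960. – pp. 17–61
8. Ganter, B. and Wille, R. *Formal Concept Analysis: Mathematical Foundations*, Springer-Verlag, 1999
9. Kuznetsov, S.O. Complexity of learning in concept lattices from positive and negative examples. *Discrete Applied Mathematics*, Vol. 142. – 2004. – pp. 111–125
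10. Lhote, L., Rioult, F. and Soulet, A. Average number of frequent (closed) patterns in Bernoulli and Markovian databases. *Proc. IEEE International Conference on Data Mining*. – 2005
11. Sakurai, T. On formal concepts of random formal contexts. arXiv:2101.11023. – 2021
12. Vinogradov, D.V. Accidental formal concepts in the presence of counterexamples. *Proc. FCA4KD, CEUR Workshop Proceedings*. – 2017
13. Vinogradov, D.V. The rate of convergence to the limit of the probability of encountering an accidental similarity in the presence of counter examples. *Automatic Documentation and Mathematical Linguistics*, Vol. 52, no. 1. – 2018
14. Vinogradov, D.V. Small overfitting probability in minimization of empirical risk for FCA-based machine learning. *CEUR Workshop Proceedings*, Vol. 3233. – 2022
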